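# A Constant-Factor Reduction from Revenue to Virtual Welfare for Buyers with Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller facing any number of independent buyers. Each buyer's valuation is generated by independent, finitely supported *factors*, and is monotone and subadditive in the set of factors. One factor may affect many items, so item values can be correlated and items can be complements. The only condition on feasibility is that any buyer can be dropped without affecting the others. Given value queries and an oracle that exactly maximizes virtual welfare, we construct a mechanism that is exactly Bayesian incentive compatible and earns at least $1/12$ of the optimal revenue. It runs in time polynomial in the description of the factors, although a buyer may have exponentially many types. For additive or unit-demand buyers whose item values are arbitrary nonnegative linear combinations of the factors, with one copy of each item for sale, no oracle is needed.

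When types are listed explicitly, the same construction and oracles give an exactly incentive compatible mechanism with a $1-\epsilon$ fraction of the optimal revenue. We also show that in our model menus of bounded size guarantee no constant fraction, and that ordinary welfare maximization cannot replace the oracle unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

A seller knows the distributions of her buyers' valuations and wants to maximize expected revenue. For single-parameter buyers, Myerson [Mye81] reduces her problem to maximizing virtual welfare. Cai, Daskalakis and Weinberg [CDW12, CDW13] give such a reduction for multi-parameter buyers under arbitrary feasibility constraints. Its running time is polynomial in the number of types, and a buyer with $n$ independent binary values already has $2^n$ types. Alaei et al. [AFHH13] single out the removal of this dependence as one of the main open questions in the area.

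The known ways around it go through simple mechanisms. Rubinstein and Weinberg [RW15] show that item pricing or grand bundling is a constant-factor approximation for one buyer who is *subadditive over independent items*. They ask for extensions to many buyers, and to valuations that are both combinatorial and correlated, with the aim of a model that covers as many markets as possible. The positive answers so far restrict the correlation, the complementarities, or the feasibility constraint.

We show that an efficient constant-factor reduction needs much less. We keep the axioms of [RW15], but impose them on the buyer's independent pieces of private information, which we call factors. The factors need not correspond to items.

**Informal Theorem 1.** *Suppose that buyers are independent, that each is subadditive over independent factors with explicitly given finite distributions, and that any buyer can be excluded from any outcome. Given value queries and an exact virtual welfare oracle, there is a polynomial-time, exactly Bayesian incentive compatible, individually rational mechanism that earns $1/12$ of the optimal revenue.*

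The definitions are in Section 2. The model includes the following valuations.

- **Independent items:** the valuations of [RW15], with one factor per item.
- **Linear correlations [BDHS15]:** each item value is a nonnegative linear combination of independent features. The buyer is additive, possibly up to a downward-closed constraint.
- **Complements [EFFTW17]:** the buyer has independent values for activities, and each activity requires an arbitrary set of items.
- **Sums of independent valuations:** each summand has an arbitrary finite distribution over nonnegative valuations.

The constant does not depend on how many items a factor affects, or on how many factors affect an item. Feasible allocations need not be closed under removing items. There is no additive error, even when values span an exponential range. The mechanism is randomized, and we do not claim that it is truthful in dominant strategies.

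### 1.1 Challenges of Independent Factors

The usual analysis separates one unusually valuable item from the rest, and sells that item by itself at a posted price. A factor cannot be sold by itself, because every outcome that pleases one factor may please many others. This difficulty is inherent. With one buyer, two items and linear correlations, no bound on the menu size permits a constant-factor approximation (Proposition 5.1).

A second difficulty is competition. Most approximation results for many buyers visit them in sequence and rely on a prophet inequality or a contention resolution scheme. General feasibility constraints admit neither with a constant guarantee.

The general reductions avoid both difficulties by optimizing over interim allocations, with variables for every type. We cannot afford these variables. Moreover, interim allocations can in general only be estimated, and errors in the estimates ordinarily become errors in the incentives.

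### 1.2 Techniques

An *atom* is the valuation produced by one realization of one factor, with the other factors switched off. There are only polynomially many atoms.

**Reserve prices from atoms.** We give each atom $w$ an allowance $U(w)$. A lottery $\phi$ is assigned the least price $C(\phi)\ge0$ at which no atom obtains more utility than its allowance. We then run VCG with the discounted reserve price $\alpha C(\phi)$.

The *score* of $U$ is the welfare of this auction net of reserves, minus the largest allowance among each buyer's atoms. The score is concave in $U$, so it can be maximized efficiently. If the allowances are the utilities that atoms would obtain in an optimal mechanism, the score is essentially at least $1-\alpha$ times the optimal revenue.

Recovering prices from utilities by conjugacy is classical [Roc87]. The use of a discount to absorb a discrepancy between valuations follows the approximate marginal mechanism lemma of [RW15], and [DW12] before it.

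**Collecting the score.** The score exceeds the discounts by at most the value that buyers retain after each deletes her most important factor. This resembles the non-favorite term of [CDeW16]. We bound it by the VCG payments plus the revenue from entry fees, using the stopping argument behind the Hoffmann-Jørgensen inequality [HJ74].

Entry fees on top of VCG come from Yao [Yao15], and fees computed from one sample appear in Goldner and Karlin [GK16]. A buyer who declines her fee continues to influence the allocation, much like the ghost bidders of [DFLSV22].

**Exact incentives.** The reserve is a nonlinear function of the interim lottery, which we cannot compute exactly. We therefore simulate a market in which every replica of a buyer takes part in many auctions. We apply the reserve to her average lottery, run VCG on the whole market, and hide the real buyers in one random auction. By symmetry, a real buyer's expected lottery is exactly her average one.

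Replicas come from [HKM11], and sampled profiles are used to approximate interim allocations in [CDW12]. Linking many decisions in order to control incentives is an idea of Jackson and Sonnenschein [JS07].

### 1.3 Connection to Explicit Priors

An explicitly listed prior is the case of a single factor. Nothing remains after that factor is deleted, so we can let $\alpha$ approach $1$. This gives an exactly incentive compatible $(1-\epsilon)$-approximation (Theorem 4.2).

For comparison, [CDW12] has an additive error in both revenue and incentives. Cai et al. [COVZ21] remove the error in incentives using Bernoulli factories, and retain an additive loss in revenue. Their reduction also accepts approximate oracles, which ours does not.

### 1.4 Discussion, Related Work and Open Problems

For many buyers with independent items, constant-factor approximations are known for unit-demand [CHMS10], additive [Yao15], matroid-constrained [CM16] and XOS valuations [CZ17]. Cai, Oikonomou and Zhao [COZ22] compute such mechanisms for XOS buyers in polynomial time with suitable oracles. Cai, Chen and Wu [CCW23] obtain a constant factor for subadditive buyers at equilibria of simultaneous auctions. These results concern item supplies or similarly structured constraints. Alaei et al. [AFHH13] allow general constraints on which buyers are served, for unit-demand buyers with independent values.

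Beyond independent items, the closest results concern one buyer. Answering a question of Babaioff et al. [BILW14], Bateni et al. [BDHS15] obtain a constant factor for a common base value. For linear correlations they assume identically distributed features, and lose a factor logarithmic in the number of features per item. Eden et al. [EFFTW17] lose a factor linear in the degree of complementarity. The bounds of Cai and Oikonomou [CO21] for Markov random fields degrade with the strength of the dependence.

All of these mechanisms are simpler than ours. However, we know of no earlier polynomial-time constant-factor approximation for general linear correlations, even for one additive buyer.

We have not tried to optimize the constant. It would be interesting to know whether linear correlations admit an approximation scheme, and whether the reduction extends to factors that are independent only conditionally on a private state.

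## 2 Preliminaries

There are $m$ risk-neutral, quasi-linear buyers with independent types, and a finite set $O$ of feasible outcomes. A valuation is a function $w:O\to\mathbb R_{\ge0}$, and inequalities between valuations are pointwise. A *lottery* $\phi$ is a distribution on $O$. We write $w(\phi)=\mathbb E_{o\sim\phi}[w(o)]$ and $\|w\|=\max_o w(o)$.

### 2.1 Subadditive valuations over independent factors

**Definition 2.1.** A buyer is *subadditive over independent factors* if her type $x=(x_1,\dots,x_k)$ has independent coordinates and determines *partial valuations* $v_T$, for $T\subseteq[k]$, with the following properties.

1. $v_T$ depends only on $(x_j)_{j\in T}$, and $v_\emptyset=0$.
2. $v_T\le v_{T\cup T'}\le v_T+v_{T'}$ for all $T,T'$.
3. Her valuation is $v=v_{[k]}$.

Throughout, each factor has finite support.

**Example 2.2.** Let $S$ be the set of items that the buyer receives, and let $\mathcal I$ be a downward-closed family.

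1. Independent items: $v_T(S)=v(S\cap T)$.
2. Linear correlations: $v_T(S)=\max_{S'\subseteq S,\,S'\in\mathcal I}\sum_{e\in S'}\sum_{j\in T}M_{ej}x_j$, with $M,x\ge0$.
3. Complements: $v_T(S)=\max_{S'\subseteq S,\,S'\in\mathcal I}\sum_{j\in T:\,E_j\subseteq S'}x_j$, where activity $j$ requires the set $E_j$ and $x\ge0$.
4. Sums: each $x_j$ is itself a valuation, and $v_T=\sum_{j\in T}x_j$.

We assume that buyers are *excludable*. That is, any outcome can be efficiently modified so that all partial valuations of a given buyer become zero, while those of the other buyers are unchanged.

### 2.2 Notation and oracles

We omit the buyer's index when it is clear.

- $v_j$, $v_{-j}$, $v_{\le j}$, $v_{<j}$ and $v_{>j}$ denote $v_T$ for the corresponding sets $T$. For example, $v_{-j}=v_{[k]\setminus\{j\}}$.
- An *atom* of a buyer is a pair consisting of an index $j$ and a possible value of $x_j$. We use the same letter $w$ for an atom and for its valuation $v_j$, and write $\nu(w)$ for its probability.
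- $A_i$ is the set of atoms of buyer $i$, $A$ is the disjoint union of these sets, and $d=|A|$.
- $B=\sum_{w\in A}\nu(w)\|w\|$. We assume $B>0$, since otherwise all values are zero.
- $\mathrm{Rev}$ is the optimal revenue of a Bayesian incentive compatible (BIC), interim individually rational (IR) mechanism.

The input lists the distribution of every factor, with rational probabilities. A *value query* returns the value of a partial valuation at an outcome.

The *virtual welfare oracle* takes a partial valuation $v^i$ for each buyer $i$, and rational weights $\lambda_w\ge0$. It returns an outcome $o$ maximizing
$$
\sum_i\Big(v^i(o)-\sum_{w\in A_i}\lambda_w\,w(o)\Big).
$$
In particular, one call finds an outcome attaining $\|w\|$ for any atom $w$.

Let $\ell\ge d$ bound the input length and the bit length of outcomes and of values, which are rational. We treat a draw from an explicit rational distribution as a polynomial-time operation. With fair coins only, our time bounds hold in expectation.

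**Lemma 2.3.** *We have $\sum_i\mathbb E\|v\|\le B\le d\cdot\mathrm{Rev}$, where the $i$-th term refers to buyer $i$. Moreover, some optimal mechanism has nonnegative interim payments.*

*Proof.* The first inequality follows from $v\le\sum_jv_j$. For the second, take $w\in A_i$ and offer buyer $i$ alone any outcome of her choice at price $\|w\|$. This earns at least $\nu(w)\|w\|$.

If a buyer's smallest interim payment is negative, raise all her payments equally until it is zero. This preserves BIC. It also preserves IR, since every type can imitate the type that pays zero. ∎

## 3 Main Result: Constant-Factor Approximation for Independent Factors

**Theorem 3.1.** *Suppose that the buyers are independent, excludable, and subadditive over independent, finitely supported factors. There is a randomized mechanism that, given the factor distributions, value queries and the virtual welfare oracle, runs in time $\mathrm{poly}(\ell)$, is BIC and interim IR, and has expected revenue at least $\mathrm{Rev}/12$.*

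**Proof outline.** Section 3.1 defines reserves and scores. Section 3.2 builds a BIC mechanism from any vector of allowances, and Section 3.3 shows that it earns a constant fraction of the score. Section 3.4 shows that allowances with a high score exist, and Section 3.5 computes them. The parameters $\alpha,\delta\in(0,1)$ are chosen at the end.

### 3.1 Reserves and Scores

Fix allowances $U:A\to\mathbb R_{\ge0}$. For buyer $i$ with type $x$, and a lottery $\phi$, define
$$
\begin{aligned}
C(\phi)&=\max\Big\{0,\ \max_{w\in A_i}\big(w(\phi)-U(w)\big)\Big\},\\
g(x)&=\max_jU(v_j),\\
Q(x,\phi)&=v(\phi)-\alpha C(\phi)-g(x),\\
\mathrm{res}(x,\phi)&=\min_j v_{-j}(\phi).
\end{aligned}
$$
We call $Q$ the buyer's *score* and $\mathrm{res}$ her *residual value*. The function $C$ is convex and does not depend on her type. It vanishes on lotteries that always exclude her.

**Lemma 3.2.** *For all $U$, $x$ and $\phi$, we have $Q(x,\phi)\le(1-\alpha)C(\phi)+\mathrm{res}(x,\phi)$.*

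*Proof.* For every $j$,
$$
v(\phi)\le v_j(\phi)+v_{-j}(\phi)\le U(v_j)+C(\phi)+v_{-j}(\phi).
$$
Use $U(v_j)\le g(x)$ and minimize over $j$. ∎

Now fix an optimal mechanism, with interim lotteries $\phi^*(x)$ and interim payments $p^*(x)\ge0$ for buyer $i$. For any valuation $w$, put
$$
u^*(w)=\max\Big\{0,\ \max_x\big(w(\phi^*(x))-p^*(x)\big)\Big\}.
$$
The function $u^*$ is monotone, and $0\le u^*(w)\le\|w\|$. Define the allowances
$$
U^*(w)=u^*(w)+\delta\|w\|\qquad(w\in A_i).
$$
They are used only in the analysis. Call a lottery $\phi$ *accurate for $x$* if
$$
|w(\phi)-w(\phi^*(x))|\le\delta\|w\|\quad\text{for all }w\in A_i\cup\{v\}.
$$

**Lemma 3.3.** *Under $U^*$, if $\phi$ is accurate for $x$, then $Q(x,\phi)\ge(1-\alpha)p^*(x)-2\delta\|v\|$.*

*Proof.* Every atom $w\in A_i$ satisfies
$$
w(\phi)-U^*(w)\le w(\phi^*(x))-u^*(w)\le p^*(x).
$$
Hence $C(\phi)\le p^*(x)$. By BIC and IR, $u^*(v)=v(\phi^*(x))-p^*(x)$. Since $v_j\le v$ for all $j$,
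$$
g(x)\le v(\phi^*(x))-p^*(x)+\delta\|v\|.
$$
Finally, $v(\phi)\ge v(\phi^*(x))-\delta\|v\|$. Substitute these three bounds into $Q$. ∎

### 3.2 The Replica Market

Let
$$
N=\big\lceil 2m\,\delta^{-2}\ln\big(4(d+1)/\delta\big)\big\rceil .
$$
Each buyer has $N$ *seats*. There are $N$ rounds, each with $N$ *tables*. In every round, the seats of each buyer are assigned to that round's tables by a uniformly random bijection, independently across buyers and rounds. We call the result a *seating*. Each of the $N^2$ tables holds one seat of every buyer, and each seat belongs to exactly $N$ tables.

A *scenario* consists of a seating and a type $x^s$, with valuation $v^s$, for each seat $s$. In a random scenario these types are drawn independently from the priors of the corresponding buyers.

A *plan* $\pi$ assigns a lottery to each table. Let $\phi_s(\pi)$ be the average of the lotteries at the $N$ tables of seat $s$. At a seat, the functions $C$ and $Q$ are those of its buyer. The *expected score* of $U$ is
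$$
\Gamma(U)=\frac1N\,\mathbb E\Big[\max_\pi\sum_sQ\big(x^s,\phi_s(\pi)\big)\Big],
$$
where the expectation is over a random scenario.

Write $W_s(\pi)=v^s(\phi_s(\pi))-\alpha C(\phi_s(\pi))$. The price of plan $\pi$ for seat $s$ is its reserve plus its externality:
$$
p_s(\pi)=\alpha C(\phi_s(\pi))+\max_{\pi'}\sum_{s'\ne s}W_{s'}(\pi')-\sum_{s'\ne s}W_{s'}(\pi).
$$
For any valuation $w$, let
$$
u_s(w)=\max_\pi\big(w(\phi_s(\pi))-p_s(\pi)\big).
$$
We record the usual properties of VCG.

- **(V1)** The functions $p_s$ and $u_s$ do not depend on $x^s$.
- **(V2)** $p_s(\pi)\ge\alpha C(\phi_s(\pi))\ge0$.
- **(V3)** Some plan has $p_s(\pi)=0$. Indeed, take a plan that is optimal for the other seats and exclude $s$ at all its tables.
- **(V4)** A plan that maximizes $\sum_sW_s$ also maximizes $v^s(\phi_s(\pi))-p_s(\pi)$ for every $s$. It maximizes $\sum_sQ(x^s,\phi_s(\pi))$ as well.

**Mechanism $M_0(U)$.**

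1. Draw a seating, and choose a table $\tau^*$ uniformly among all $N^2$ tables.
2. Put the buyers' reports in the seats of $\tau^*$. Fill every other seat with an independent sample from its buyer's prior.
3. Compute a plan $\pi$ maximizing $\sum_sW_s$, by a deterministic procedure that sees the scenario but not $\tau^*$.
4. Draw the outcome from the lottery at $\tau^*$. Charge the buyer in seat $s$ the amount $p_s(\pi)$.

**Mechanism $M_1(U)$.** Run $M_0(U)$, and then do the following for each real buyer, in seat $s$. Draw a fresh valuation $v'$ from her prior. If her report satisfies $u_s(v^s)\ge u_s(v')$, charge her an additional fee of $u_s(v')$. Otherwise exclude her and cancel her payment. The plan is not recomputed.

**Lemma 3.4.** *For every $U$, both mechanisms are BIC and interim IR.*

*Proof.* Fix a buyer with true valuation $v$, fix her report, and suppose that the others are truthful. Let $\omega$ consist of the seating, her seat $s$, the types in all other seats, and her sample $v'$.

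Given the seating and $\tau^*$, the types in the other seats are independent draws from their priors. Their joint law is the same whichever table containing $s$ is $\tau^*$. Therefore, given $\omega$, the table $\tau^*$ is uniform among the $N$ tables of $s$.

The plan, her payment, and whether she passes the fee test are functions of $\omega$ and her report. The exclusion of other buyers does not affect her value. So in $M_0$ her expected utility given $\omega$ is exactly
$$
v(\phi_s(\pi))-p_s(\pi).
$$
By (V1) this is at most $u_s(v)$ for every report. By (V4) the truthful report attains $u_s(v)$, which is nonnegative by (V3).

In $M_1$ the fee is determined by $\omega$. Every report therefore yields at most $\max\{0,u_s(v)-u_s(v')\}$, and the truthful report attains this bound. ∎

### 3.3 Revenue from the Score

Let $P$ be the revenue of $M_0(U)$, and let $F$ be the expected total of the fees in $M_1(U)$. By (V2), the revenue of $M_1(U)$ is at least $F$.

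The next lemma concerns one buyer. A *menu* is a compact set of pairs $(\phi,p)$ with $p\ge0$, at least one of which has $p=0$. Its utility function is $u(w)=\max_{(\phi,p)}(w(\phi)-p)$.

**Lemma 3.5.** *Fix a menu and a buyer who is subadditive over independent factors. Suppose that each type $x$ takes some option $(\phi(x),p(x))$, and let $v'$ be an independent copy of $v$. Then*
$$
\mathbb E\big[\mathrm{res}(x,\phi(x))\big]\le2\,\mathbb E[p(x)]+4\,\mathbb E\big[u(v')\,\mathbf 1\{u(v)\ge u(v')\}\big].
$$

*Proof.* The function $u$ is monotone, with $u(0)=0$. Put
$$
b(x)=\max_{0\le j\le k}\min\{u(v_{\le j}),\,u(v_{>j})\}.
$$
Let $J$ be the least $j\ge1$ with $u(v_{\le j})\ge u(v_{>j})$. It exists because $j=k$ qualifies. By its definition, $u(v_{>J})\le b(x)$.

We also have $u(v_{<J})\le b(x)$. This is trivial if $J=1$. Otherwise $u(v_{<J})$ is the smaller of the two terms at $j=J-1$.

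Every option satisfies $w(\phi)\le u(w)+p$ for all $w$. Hence
$$
\mathrm{res}(x,\phi(x))\le v_{<J}(\phi(x))+v_{>J}(\phi(x))\le2p(x)+2b(x).\tag{1}
$$

It remains to bound $\mathbb E[b]$. Fix $t>0$ and let $q(t)=\Pr[u(v)\ge t]$. Let $\mathcal E_j$ be the event that $j$ is the first index with $u(v_{\le j})\ge t$. These events are disjoint, and their probabilities sum to $q(t)$.

If $b(x)\ge t$, then some $\mathcal E_j$ occurs, and monotonicity gives $u(v_{>j})\ge t$ for that $j$. The event $\mathcal E_j$ depends only on $x_1,\dots,x_j$, so it is independent of $v_{>j}$. Since $v_{>j}\le v$,
$$
\Pr[b\ge t]\le\sum_j\Pr[\mathcal E_j]\,\Pr[u(v_{>j})\ge t]\le q(t)^2 .
$$
Integrating over $t$ and using the symmetry between $v$ and $v'$,
$$
\mathbb E[b]\le\mathbb E\big[\min\{u(v),u(v')\}\big]\le2\,\mathbb E\big[u(v')\,\mathbf 1\{u(v)\ge u(v')\}\big].
$$
Together with (1), this proves the lemma. ∎

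**Proposition 3.6.** *For every $U$,*
$$
\Gamma(U)\le\Big(\frac{1-\alpha}{\alpha}+2\Big)P+4F .
$$
*If every buyer has a single factor, then $\Gamma(U)\le\frac{1-\alpha}{\alpha}P$.*

*Proof.* Under truthful reporting, the scenario is a random scenario independent of $\tau^*$. Given the scenario, each buyer occupies a uniformly random one of her seats. Thus $P=\frac1N\mathbb E\sum_sp_s(\pi)$, where $\pi$ is the chosen plan, and $F$ is the analogous average of fees.

By (V4), the plan $\pi$ attains the maximum in $\Gamma(U)$. Lemma 3.2 and (V2) give
$$
\Gamma(U)\le\frac{1-\alpha}{\alpha}P+\frac1N\,\mathbb E\sum_s\mathrm{res}\big(x^s,\phi_s(\pi)\big).
$$
With a single factor the residual values are zero.

In general, fix a seat $s$ and condition on the seating and on the other types. By (V1)–(V3), the pairs $(\phi_s(\pi'),p_s(\pi'))$, over all plans $\pi'$, form a fixed menu with utility function $u_s$. The type $x^s$ still follows its prior. Apply Lemma 3.5, take expectations, and sum over the seats. The last term is then at most $2P+4F$. ∎

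### 3.4 Good Allowances Exist

**Proposition 3.7.** $\Gamma(U^*)\ge(1-\alpha)\mathrm{Rev}-5\delta B$.

*Proof.* Let $\pi_0$ be the plan that gives each table the lottery chosen by the optimal mechanism on that table's types. We first show that, conditionally on $x^s$, the lottery $\phi_s(\pi_0)$ is accurate for $x^s$ with probability at least $1-\delta$.

Fix a seat $s$ of buyer $i$, its type, and a nonzero $w\in A_i\cup\{v^s\}$. For a profile of the other buyers' types, let $h\in[0,\|w\|]$ be the value of $w$ for the lottery that the optimal mechanism chooses. Let $H$ be the average of $h$ over all $N^{m-1}$ ways to pick one seat of each other buyer.

Given all the types, $w(\phi_s(\pi_0))$ is an average of $N$ independent variables in $[0,\|w\|]$, one per round, each with mean $H$. By Hoeffding's inequality,
$$
\Pr\big[|w(\phi_s(\pi_0))-H|>\delta\|w\|/2\big]\le2e^{-N\delta^2/2}.
$$
The variable $H$ has mean $w(\phi^*(x^s))$. It is a function of $(m-1)N$ independent types, and changing one of them changes it by at most $\|w\|/N$. By McDiarmid's inequality,
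$$
\Pr\big[|H-w(\phi^*(x^s))|>\delta\|w\|/2\big]\le2e^{-N\delta^2/(2m)}.
$$
A union bound over at most $d+1$ choices of $w$ bounds the failure probability by $4(d+1)e^{-N\delta^2/(2m)}\le\delta$.

Now modify $\pi_0$ by excluding every inaccurate seat at all its tables. The other seats are unaffected, so Lemma 3.3 applies to them. An excluded seat has score
$$
-g(x^s)\ge-2\|v^s\|\ge(1-\alpha)p^*(x^s)-3\|v^s\|,
$$
because $p^*(x^s)\le\|v^s\|$ by IR. So, given $x^s$, the expected score of seat $s$ is at least $(1-\alpha)p^*(x^s)-5\delta\|v^s\|$. Sum over the seats, divide by $N$, and use Lemma 2.3. ∎

### 3.5 Computing the Allowances

A very rare atom can carry much of the revenue, so ordinary sampling does not estimate $\Gamma$ well. We instead sample scenarios in proportion to their total value.

**Proposition 3.8.** *In time $\mathrm{poly}(\ell,1/\delta)$, one can compute random allowances $\hat U$ with*
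$$
\mathbb E[\Gamma(\hat U)]\ge\Gamma(U^*)-10\delta B .
$$
*The mechanisms $M_0(\hat U)$ and $M_1(\hat U)$ can be run within the same time bound.* (Here $\alpha$ and $\delta$ are rationals of polynomial bit length.)

*Proof.* Write $U_y(w)=y_w\|w\|$ for $y\in[0,3]^A$. Then $U^*=U_{y^*}$ for some $y^*$ in the box $Y=[\delta,2]^A$. For a scenario $\xi$, let
$$
G(y,\xi)=\frac1N\max_\pi\sum_sQ\big(x^s,\phi_s(\pi)\big),\qquad S(\xi)=\frac1N\sum_s\sum_j\|v^s_j\|,
$$
where $Q$ uses $U_y$.

The score is jointly concave in $(y,\pi)$, and the set of plans is convex. Hence $G$ is concave in $y$. We have $G\le S$ because $Q\le\|v\|\le\sum_j\|v_j\|$. We have $G\ge-3S$ by excluding everyone.

*Sampling.* Choose an atom $w$ with probability $\nu(w)\|w\|/B$, and a uniformly random seat of its buyer. Set the corresponding factor of that seat to $w$, and draw the rest of the scenario as usual. This produces $\xi$ with probability
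$$
\sum_{s,j}\frac{\nu(v_j^s)\|v_j^s\|}{BN}\cdot\frac{\Pr[\xi]}{\nu(v_j^s)}=\frac{\Pr[\xi]\,S(\xi)}{B}.
$$
Note that $G=0$ whenever $S=0$. So under this distribution the function $f(y)=G(y,\xi)/S(\xi)$ has mean $\Gamma(U_y)/B$. It is concave and takes values in $[-3,1]$.

*Uniform accuracy.* A concave function from $[0,3]$ to $[-3,1]$ has slopes of absolute value at most $4/\delta$ on $[\delta,2]$. Thus $f$ is $(4/\delta)$-Lipschitz on $Y$ in the $\ell_1$ norm.

Take a grid in $Y$ with spacing $\delta^2/(4d)$. It has at most $(9d/\delta^2)^d$ points, and rounding to it changes $f$ by at most $\delta$. Draw
$$
R=\big\lceil 8\delta^{-2}\big(d\ln(9d/\delta^2)+\ln(2/\delta)\big)\big\rceil
$$
independent copies of $f$, and let $\bar f$ be their average.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the function $\bar f$ is within $\delta$ of its mean at every grid point. It is then within $3\delta$ of its mean throughout $Y$.

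Let $\hat y$ maximize $\bar f$ on $Y$, and put $\hat U=U_{\hat y}$. On the event above, $\Gamma(\hat U)\ge\Gamma(U^*)-6\delta B$. Otherwise the loss is at most $4B$. This gives the stated bound.

*Optimization.* Maximizing $\bar f$ is a linear program. Its variables are $y$ and, for each sampled scenario, the following:

- numbers $z_{\tau,o}\ge0$ for each table $\tau$ and outcome $o$, with $\sum_oz_{\tau,o}=1$;
- a number $C_s\ge0$ for each seat, with $C_s\ge\frac1N\sum_{\tau\ni s}\sum_oz_{\tau,o}\,w(o)-y_w\|w\|$ for every atom $w$ of its buyer;
- a number $g_s$ for each seat, with $g_s\ge U_y(v^s_j)$ for every $j$.

The objective is the sum over the scenarios of $\rho\sum_s(v^s(\phi_s)-\alpha C_s-g_s)$, where $\rho=1/(RN\,S(\xi))>0$.

Apart from nonnegativity there are polynomially many constraints, so the dual has polynomially many variables. Let $\beta_\tau$ be the multiplier of the equation for table $\tau$. Let $\lambda_{sw}\ge0$ be the multiplier of the constraint on $C_s$ for atom $w$. The only exponentially large family of dual constraints is
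$$
\beta_\tau\ge\frac1N\sum_{s\in\tau}\Big(\rho\,v^s(o)-\sum_w\lambda_{sw}\,w(o)\Big)\qquad(o\in O).
$$
After division by $\rho$, one call to the virtual welfare oracle separates these constraints for each table.

We now use the ellipsoid method in the following form [GLS88, Chapter 6]. Suppose that a rational linear program has a finite optimum, polynomially many variables, constraints of polynomial bit length, and a separation oracle. Then its optimum, and an optimal solution of its dual with polynomial support, can be found exactly in deterministic oracle-polynomial time. Applied to our dual, this yields $\hat y$.

Running $M_0$ or $M_1$ requires $O(m)$ programs of the same form, each with one scenario and with $y$ fixed. The maximum in the price $p_s$ is obtained by giving seat $s$ the zero valuation, since $s$ can then be excluded at no loss. The fee is obtained by giving it the valuation $v'$. ∎

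*Proof of Theorem 3.1.* Set $\alpha=3/10$ and $\delta=1/(2700d)$. Compute $\hat U$ without using the reports. Run $M_0(\hat U)$ with probability $13/25$, and $M_1(\hat U)$ with probability $12/25$. This mechanism is BIC and interim IR by Lemma 3.4, and runs in polynomial time by Proposition 3.8.

By Proposition 3.6, $\Gamma(\hat U)\le\frac{13}3P+4F$. So the revenue given $\hat U$ is at least
$$
\frac{13}{25}P+\frac{12}{25}F\ge\frac3{25}\,\Gamma(\hat U).
$$
By Propositions 3.7 and 3.8 and Lemma 2.3,
$$
\mathbb E[\Gamma(\hat U)]\ge\frac7{10}\mathrm{Rev}-15\delta B\ge\Big(\frac7{10}-\frac1{180}\Big)\mathrm{Rev}=\frac{25}{36}\mathrm{Rev}.
$$
The expected revenue is therefore at least $\frac3{25}\cdot\frac{25}{36}\mathrm{Rev}=\mathrm{Rev}/12$. ∎

## 4 Applications

### 4.1 Correlated items and complements

**Corollary 4.1.** *Consider one copy of each of $n$ items and any number of independent buyers. Each buyer is additive up to a matroid, given by an independence test. Her item values are nonnegative linear combinations of independent nonnegative features with explicitly given finite distributions. Then there is a polynomial-time, BIC, interim IR mechanism with revenue at least $\mathrm{Rev}/12$.*

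*Proof.* We may restrict to outcomes in which every buyer receives an independent set. To see this, replace each bundle in an optimal mechanism by its most valuable independent subset under the reported type. The value of a truthful report is unchanged, and the value of a false report cannot increase.

On these outcomes every partial valuation is additive over items. The oracle must therefore find a maximum-weight set of buyer–item pairs that is independent in two matroids. One is the direct sum of the buyers' matroids, and the other is the partition matroid of the items. Weighted matroid intersection solves this in polynomial time, so Theorem 3.1 applies. ∎

The oracle has a concrete form in several other settings.

- For the valuations of [RW15], an atom has the form $v(\{j\})\mathbf 1\{j\in S\}$. The oracle then maximizes welfare minus nonnegative, buyer-specific item costs.
- In a combinatorial auction with $n$ items and arbitrary complements, dynamic programming over the buyers and the set of remaining items implements the oracle in time $3^n\mathrm{poly}(\ell)$. The mechanism is then polynomial in the number of buyers and of activities, whereas the number of types is exponential in the number of activities.
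- Suppose that the seller builds one project from an explicit list and decides who may use it. The oracle tries each project and admits the buyers with positive virtual value, which takes polynomial time.

### 4.2 An approximation scheme for explicit priors

**Theorem 4.2.** *Suppose that the buyers are independent and excludable, and that each has an explicitly listed finite distribution over nonnegative valuations. For every $\epsilon\in(0,1)$, given value queries and the virtual welfare oracle, there is a BIC, interim IR mechanism that runs in time $\mathrm{poly}(\ell,1/\epsilon)$ and has expected revenue at least $(1-\epsilon)\mathrm{Rev}$.*

*Proof.* We may assume that $1/\epsilon$ is an integer. Regard each type as a single factor. Set $\alpha=1-\epsilon/2$ and $\delta=\epsilon^2/(60d)$, and run $M_0(\hat U)$. By Propositions 3.6–3.8 and Lemma 2.3,
$$
\mathbb E[P]\ge\frac{\alpha}{1-\alpha}\big((1-\alpha)\mathrm{Rev}-15\delta B\big)\ge\Big(\alpha-\frac{30\,\delta d}{\epsilon}\Big)\mathrm{Rev}=(1-\epsilon)\mathrm{Rev}.\qquad∎
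$$

## 5 Limits of Simple Mechanisms and of Welfare Oracles

We close by showing that two natural strengthenings of Theorem 3.1 fail.

### 5.1 Bounded menus do not suffice

Let $\mathrm{BRev}$ denote the best revenue from a price on the grand bundle. We use the following result of Hart and Nisan [HN13]: for every $c$ there is a finitely supported distribution $D$ of additive valuations for two items with $\mathrm{Rev}(D)>c\cdot\mathrm{BRev}(D)$.

**Proposition 5.1.** *For all $c$ and $r$, there is an additive buyer with linearly correlated values for two items such that every menu with at most $r$ options earns less than $\mathrm{Rev}/c$.*

*Proof.* Let $D$ put probability $q_j$ on the valuation $w_j$. For $\eta\in(0,1)$, let $D_\eta$ be the law of $\sum_jx_jw_j$. Here the $x_j$ are independent, equal to $1/\eta$ with probability $\eta q_j$, and zero otherwise.

Take an optimal menu for $D$ with nonnegative prices, and multiply its prices by $1/\eta$. With probability at least $(1-\eta)\eta q_j$, factor $j$ is the only nonzero one, and the buyer makes the choice of type $w_j$. Hence
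$$
\mathrm{Rev}(D_\eta)\ge(1-\eta)\mathrm{Rev}(D).
$$

At any bundle price, the types with exactly one nonzero factor contribute at most $\mathrm{BRev}(D)$. The types with several nonzero factors contribute at most their expected value, which is at most $\sum_j(\|w_j\|/\eta)\cdot\eta q_j\cdot\eta$. Hence
$$
\mathrm{BRev}(D_\eta)\le\mathrm{BRev}(D)+\eta\sum_jq_j\|w_j\|.
$$
Choosing $D$ by the result of Hart and Nisan, and then $\eta$ small, gives $\mathrm{Rev}(D_\eta)>cr\cdot\mathrm{BRev}(D_\eta)$.

A buyer who pays $p$ for an option values the grand bundle at least at $p$. So each option earns at most $\mathrm{BRev}(D_\eta)$, and the claim follows. ∎

In particular, no deterministic mechanism gives a constant-factor approximation in this model, since it needs at most four options for two items.

### 5.2 Ordinary welfare maximization does not suffice

**Proposition 5.2.** *Fix $c\ge1$. Unless $\mathsf{NP}=\mathsf{RP}$, Theorem 3.1 fails with $c$ in place of $12$ if the oracle accepts only $\lambda=0$. This holds even for one additive buyer with independent item values.*

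*Proof.* Fix an integer $K\ge20c$. Item $t\in[K]$ is worth $2^t$ with probability $2^{-t}$ and zero otherwise, independently across items. Given a Boolean formula $\Phi$, the feasible outcomes are the empty bundle, the grand bundle, and the pairs $(t,a)$ in which $a$ satisfies $\Phi$. The outcome $(t,a)$ awards item $t$ alone. The grand bundle always maximizes welfare, so the restricted oracle is trivial to implement.

Suppose that $\Phi$ is satisfiable. Offer each item $t$ alone at price $2^t$, and count only the types with one nonzero value. This shows that
$$
\mathrm{Rev}\ge K\prod_{t\ge1}(1-2^{-t})\ge K/4 .
$$
A $c$-approximation therefore earns at least $5$.

A mechanism that never awards a single item faces a single-parameter buyer, so it earns at most $\mathrm{BRev}$ [Mye81]. If the total value is at least $p>0$, then some item is worth more than $p/2$. This has probability at most $4/p$, so $\mathrm{BRev}\le4$.

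Describe a mechanism by its bundle probabilities and expected payments on the $2^K$ types. The incentive compatible, IR descriptions with revenue at least $5$ form a compact set that does not depend on $\Phi$. Each of them awards a single item with positive probability on some type. By compactness, the largest such probability is at least a constant $\eta(K)>0$.

Running the assumed mechanism on all $2^K$ types thus produces a satisfying assignment with probability at least $\eta(K)$, in polynomial time. Assignments can be verified, so satisfiability would lie in $\mathsf{RP}$. ∎
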